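# A polynomial gap in the oracle inequality for the analysis problem: total variation on grids of dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the oracle inequality of van de Geer and Ortelli for the analysis problem can overstate the prediction error by a power of the sample size, however one fixes the oracle, the active set, the mock variables and the tuning parameter. The example is total variation denoising on a grid with $n=N^d$ points, $d\ge3$. Take any fixed signal in the unit Hölder ball of smoothness $\beta\in(1,2]$ whose partial derivatives are all non-zero at some point. Every bound obtained by maximizing the basic inequality at a non-random oracle is then at least of order $1/N$. With a suitable multiple of $\sqrt{\log n}/n$ as tuning parameter, the risk is polynomially smaller. For $\beta=2$ it is $O(N^{-6/5})$ when $d=3$ and $O(N^{-4/3}\log^{2/3}n)$ when $d\ge4$, and the latter is the exact worst-case rate for this tuning. We also show that, for every analysis operator, the best expected bound of this kind is at most $2R+2\sqrt R$, where $R$ is the risk. The exponent $1/2$ cannot be increased.

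## 1 Introduction

Total variation (TV) denoising goes back to Rudin et al. [1992]. It is an instance of the analysis problem
$$
\hat f:=\arg\min_{f\in\mathbb R^n}\Big\{\|Y-f\|_2^2/n+2\lambda\|Df\|_1\Big\},\tag{1}
$$
where $D\in\mathbb R^{m\times n}$ is given, $\lambda>0$, and $Y=f^0+\epsilon$ with $\epsilon$ standard Gaussian. Building on Dalalyan et al. [2017], van de Geer and Ortelli [2019, Theorem 5.1] prove an oracle inequality for arbitrary $D$. With interpolating vectors and mock variables it gives the right rates, up to log-terms, for higher order differences on the path with evenly spaced jumps. They propose to carry the approach over to graphs. We ask how far the inequality can be from the true risk, and find a polynomial gap already for a linear signal on the three-dimensional grid.

On the grid with $n=N^d$ points, $d\ge3$, Hütter and Rigollet [2016] obtain the rate $\sqrt{\log n}/N$ for signals of bounded variation. Sadhanala et al. [2016] show that this is minimax up to log-terms, and ask whether TV denoising adapts to smoother signals. We know of no earlier faster rate for smooth signals when $d\ge3$. In the plane, refined risk bounds are in Chatterjee and Goswami [2021] and Zhang [2026]. The latter also studies elementwise errors and level sets. For pointwise theory on the path see Chatterjee [2024].

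We prove three things. First, for the smooth signals described in the abstract, the order $1/N$ is a barrier for the method behind the oracle inequality. Better compatibility constants, more mock variables or entropy bounds cannot remove it. Second, the estimator does cross this barrier. Third, for any $D$, the risk can at most be of the order of the square of the best bound that the method gives, and grids of high dimension come arbitrarily close to this exponent.

Several ingredients are borrowed. The perturbation in our lower bound is related to the antichain construction for isotonic regression in Han et al. [2019]. The exponent $d/(d+2)$ below is the one found by Han and Zhang [2020] for block estimators of monotone functions. Comparing extremal boundary conditions is an idea from the random field Ising model (Aizenman and Wehr [1990]), and our torus problem is a cell problem as in homogenization. Density estimates for level sets are classical for minimal surfaces, and are used for TV denoising by Chambolle et al. [2017].

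### 1.1 Organization of the paper

Section 2 describes the class of bounds we consider. Section 3 has the main results for grids and explains the reasoning behind them. Sections 4 and 5 collect tools. The lower bound is proved in Section 6 and the risk bounds in Sections 7 and 8. Section 9 determines how large the gap can be for general $D$. Section 10 concludes.

### 1.2 Some notation

We write
$$
\mu:=n\lambda,\qquad R_\lambda:=\mathbb E\|\hat f-f^0\|_2^2/n .
$$
In Sections 2 and 9 the matrix $D$ is arbitrary. Elsewhere it is the incidence matrix of $G:=\{1,\dots,N\}^d$, with $d\ge3$, $N\ge3$ and $n=N^d$. The entries of $Df$ are then the *increments* $f_{x+e_k}-f_x$.

Let $B(x,\ell):=\{y\in G:\|y-x\|_\infty\le\ell\}$. We call this box *complete* if it has $(2\ell+1)^d$ points. The average of $\epsilon$ over a set $Q$ is $\bar\epsilon_Q$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

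We use two standard facts. Least squares with a convex penalty is a 1-Lipschitz function of the data. A real $K$-Lipschitz function of $\epsilon$ has variance at most $K^2$ (the Gaussian Poincaré inequality, Boucheron et al. [2013, Theorem 3.20]).

## 2 The best bound from the basic inequality

The KKT conditions for (1) say that
$$
(Y-\hat f)'(f-\hat f)\le\mu\|Df\|_1-\mu\|D\hat f\|_1\qquad\forall f.\tag{2}
$$
Rearranging gives the basic inequality
$$
\|\hat f-f^0\|_2^2+\|\hat f-f\|_2^2\le\|f-f^0\|_2^2+2\epsilon'(\hat f-f)+2\mu\|Df\|_1-2\mu\|D\hat f\|_1.\tag{3}
$$
Oracle inequalities are derived from (3) by fixing a non-random $f$, the oracle, and bounding the remaining terms uniformly in $\hat f$.

**Definition 2.1** The basic bound at $f\in\mathbb R^n$ is the random variable $U_\lambda(f)$ given by
$$
nU_\lambda(f):=\|f-f^0\|_2^2+\max_{h\in\mathbb R^n}\Big\{2\epsilon'h+2\mu\|Df\|_1-2\mu\|D(f+h)\|_1-\|h\|_2^2\Big\}.
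$$

By (3) we have $\|\hat f-f^0\|_2^2/n\le U_\lambda(f)$.

Theorem 5.1 of van de Geer and Ortelli [2019] involves a set $S$ of rows, a space of dimension $r$ that includes the mock variables, weights $w_j\in[0,1]$ for $j\notin S$, and the effective sparsity $\Gamma^2$. We only need two properties of these objects. By their Lemma 11.3 and their condition on the weights, with probability at least $1-e^{-u}-e^{-v}$,
$$
\epsilon'h\le\mu\|wD_{-S}h\|_1+(\sqrt r+\sqrt{2v})\|h\|_2\qquad\forall h,\tag{4}
$$
where the product with $w$ is entry-wise. By the definition of the effective sparsity,
$$
\|D_Sh\|_1-\|(1-w)D_{-S}h\|_1\le\Gamma\|h\|_2/\sqrt n\qquad\forall h.\tag{5}
$$
Their bound for the prediction error is
$$
\|f-f^0\|_2^2/n+\Big(\sqrt{r/n}+\sqrt{2v/n}+\lambda\Gamma\Big)^2+4\lambda\|D_{-S}f\|_1.\tag{6}
$$

**Lemma 2.1** *When (4) and (5) hold, $U_\lambda(f)$ is at most (6).*

**Proof of Lemma 2.1.** By the triangle inequality,
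$$
\|Df\|_1-\|D(f+h)\|_1\le\|D_Sh\|_1-\|D_{-S}h\|_1+2\|D_{-S}f\|_1 .
$$
So the expression maximized in Definition 2.1 is at most
$$
2\big(\sqrt r+\sqrt{2v}+\mu\Gamma/\sqrt n\big)\|h\|_2-\|h\|_2^2+4\mu\|D_{-S}f\|_1 .
$$
Now maximize over $\|h\|_2$. □

A lower bound for $U_\lambda(f)$ thus applies to (6) for all active sets, weights and mock variables at once. It also applies to subdifferential bounds as in Oymak and Hassibi [2016], because the maximum in Definition 2.1 is at most $\|\epsilon-\xi\|_2^2$ for every subgradient $\xi$ of $\mu\|D\cdot\|_1$ at $f$. It does not apply to exact characterizations as in Chatterjee [2014], which use the location of a maximum instead of its value.

## 3 TV regularization on grids

We start with the barrier. It needs an assumption on $f^0$ in one box only.

**Theorem 3.1** *Let $M\in\mathbb N$, $K\ge1$ and $M^{-2}\le a\le1$. Suppose that all increments of $f^0$ within some complete box $B(z,3M)$ lie in $[a,Ka]$. Then for every non-random $\lambda>0$ and $f\in\mathbb R^n$,*
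$$
\mathbb EU_\lambda(f)\ge c\,\frac{aM^d}{n},\qquad
\mathbb P\Big(U_\lambda(f)\ge c\,\frac{aM^d}{n}\Big)\ge1-\frac{C}{aM^d}.
$$
*Here $c$ and $C$ depend only on $d$ and $K$.*

For the risk bounds we require
$$
\mu\ge C_0\sqrt{\log n},\tag{7}
$$
where $C_0\ge1$ depends only on $d$ and is fixed in Lemma 4.2. The next theorem is a pointwise oracle inequality with affine oracles.

**Theorem 3.2** *Assume (7), and let $f^0$ be arbitrary. Let $L\in\mathbb N$ and let $B(x,2L)$ be complete. Let $g$ be an affine function whose increments are at most $a\le1$ in absolute value. Then*
$$
\big(\mathbb E|\hat f_x-f^0_x|^2\big)^{1/2}\le C\Big(\max_{B(x,2L)}|f^0-g|+\frac\mu L+a^{\frac d{d+2}}\Big).
$$

So a slope $a$ costs at least $a$ per point in the basic bound, and at most $a^{2d/(d+2)}$ per point in the risk. The exponent exceeds one exactly when $d\ge3$.

The reason for the gap is as follows. Where $f^0$ increases in all directions, each point has $d$ lower and $d$ higher neighbours. All values there can be moved by $\pm a/2$ without changing the total variation. Moving them in the direction of the noise gains order $a$ per point in the criterion, but creates a squared error of only order $a^2$. The basic bound charges the whole gain.

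To avoid this charge we treat bias and variance separately. On a torus, the estimator of an affine signal is unbiased by symmetry. Its local averages concentrate, and it is close to these averages because its total variation is small. A comparison principle transfers this to the grid and bounds the first moment of the error. A density estimate for level sets then gives the second moment.

For $1<\beta\le2$, let $\mathcal H_\beta$ be the class of $F\in C^1([0,1]^d)$ such that, for all $k$, $s$ and $t$,
$$
|\partial_kF(s)|\le1,\qquad|\partial_kF(s)-\partial_kF(t)|\le\|s-t\|_\infty^{\beta-1}.
$$
The corresponding signal is $f^0_x=F(x/N)$.

**Corollary 3.1** *Assume (7) and $\mu\le N$. Then*
$$
c\Big(\frac\mu N\Big)^{\frac{2\beta}{\beta+1}}\le\sup_{F\in\mathcal H_\beta}R_\lambda\le C\Big(\frac\mu N\Big)^{\frac{2\beta}{\beta+1}}+CN^{-\frac{2d}{d+2}}.
$$
*The two sides have the same order when $\beta\le d/2$, and hence for all $\beta\in(1,2]$ when $d\ge4$.*

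**Corollary 3.2** *Assume (7), and let $f^0_x=a(x_1+\dots+x_d)$ with $\mu/N^2\le a\le1$. Then*
$$
R_\lambda\le C\big(a^{\frac{2d}{d+2}}+\mu^{3/2}a^{1/2}/N\big).
$$

**Corollary 3.3** *Fix $F\in\mathcal H_\beta$, $1<\beta\le2$, and suppose that all its partial derivatives are non-zero at some point. There is a $c_F>0$ such that the following holds for all large $N$. For every non-random choice of $\lambda$, $f$, active set, mock variables and weights that satisfies (4) with probability at least $1/2$ and satisfies (5), the bound (6) is at least $c_F/N$. On the other hand, for $\mu=C_0\sqrt{\log n}$,*
$$
R_\lambda=O(N^{-1-\gamma})\quad\text{for every }\gamma<\min\Big\{\frac{\beta-1}{\beta+1},\frac{d-2}{d+2}\Big\}.
$$

For example, when $d=3$ and $F(s)=s_1+s_2+s_3$, the oracle inequality cannot go below the order $n^{-1/3}$, whereas the risk is $O(n^{-2/5})$.

## 4 Comparison and noise flows

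Let $Q\subset G$ be a cube with incidence matrix $D_Q$, and define
$$
T_Q(\xi):=\arg\min_f\big\{\|\xi-f\|_2^2+2\mu\|D_Qf\|_1\big\}.
$$
Thus $\hat f=T_G(Y)$. By the KKT conditions, $f=T_Q(\xi)$ if and only if there are numbers $q_{xy}=-q_{yx}\in[-1,1]$, for neighbours $x\sim y$ in $Q$, such that
$$
\xi_x-f_x=\mu\sum_{y\sim x}q_{xy},\qquad q_{xy}=1\ \text{ whenever }f_x>f_y.\tag{8}
$$
When (8) is summed over a set $W$, only the edges leaving $W$ contribute to the right-hand side. We denote this set of edges by $\partial W$.

The following comparison principle is well known.

**Lemma 4.1** *The map $T_Q$ preserves the sum of the entries and commutes with adding constants. If $\xi\le\tilde\xi$ entry-wise, then $T_Q(\xi)\le T_Q(\tilde\xi)$.*

**Proof of Lemma 4.1.** The first two claims follow from (8). Let $f=T_Q(\xi)$, $\tilde f=T_Q(\tilde\xi)$ and $W=\{f>\tilde f\}$. For neighbours $x\in W$, $y\notin W$ we have $f_x-f_y>\tilde f_x-\tilde f_y$. Hence $f_x>f_y$ or $\tilde f_x<\tilde f_y$, and in both cases $q_{xy}\ge\tilde q_{xy}$. Summing (8) gives
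$$
\sum_W(\xi-\tilde\xi)\ge\sum_W(f-\tilde f),
$$
which forces $W=\emptyset$. □

Let $\mathcal E_Q$ be the event that there is a vector $\zeta$, indexed by the edges of $Q$, with
$$
D_Q'\zeta=\epsilon-\bar\epsilon_Q\ \text{ on }Q,\qquad\|\zeta\|_\infty\le\mu/2 .
$$
The next lemma is essentially due to Hütter and Rigollet [2016].

**Lemma 4.2** *There is a $C_0\ge1$, depending only on $d$, such that (7) implies $\mathbb P(\mathcal E_Q^c)\le n^{-4}$ for each cube $Q\subset G$.*

**Proof of Lemma 4.2.** Say $Q=\{1,\dots,L\}^d$, and take $\zeta=D_Q(D_Q'D_Q)^+\epsilon$. The matrix $D_Q'D_Q$ has orthonormal eigenvectors $\phi_j$, $j\in\{0,\dots,L-1\}^d$, proportional to $\prod_k\cos(\pi j_k(x_k-\frac12)/L)$. The eigenvalues are
$$
\gamma_j=\sum_k4\sin^2\Big(\frac{\pi j_k}{2L}\Big)\ge\frac{4\|j\|_2^2}{L^2}.
$$
Each squared entry of $D_Q\phi_j$ is at most $(2/L)^d\gamma_j$. So each entry of $\zeta$ is a centred Gaussian with variance at most $(2/L)^d\sum_{j\ne0}1/\gamma_j$. This is at most $C$ because $d\ge3$. A union bound over at most $dn$ edges finishes the proof. □

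By (8), $|\hat f_x-f^0_x|\le|\epsilon_x|+2d\mu$. Exceptional events are therefore handled by the following consequence of the Cauchy–Schwarz inequality, valid under (7):
$$
\Big(\mathbb E\big[(|\epsilon_x|+2d\mu)^2\,1_{\mathcal E_Q^c}\big]\Big)^{1/2}\le C\mu/n.\tag{9}
$$

## 5 From local averages to single points

Write $\operatorname{osc}(x,\ell):=\max_{y\in B(x,\ell)}|f^0_y-f^0_x|$.

**Lemma 5.1** *Let $\mu>0$, $x\in G$, and let $\ell$ be an integer with $0\le\ell\le(N-1)/2$. On $\mathcal E_G$,*
$$
|\hat f_x-f^0_x|\le\operatorname{osc}(x,\ell)+|\bar\epsilon_G|+\frac C{|B(x,\ell)|}\sum_{y\in B(x,\ell)}|\hat f_y-f^0_y|.\tag{10}
$$
*If $\ell\ge1$, then on $\mathcal E_G$ also*
$$
|\hat f_x-f^0_x|\le\operatorname{osc}(x,\ell)+|\bar\epsilon_G|+C\mu/\ell.\tag{11}
$$

**Proof of Lemma 5.1.** By a change of sign we may assume that
$$
\delta:=\hat f_x-f^0_x-\operatorname{osc}(x,\ell)-|\bar\epsilon_G|>0 .
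$$
For $0\le i\le\ell$ let $W_i:=\{y\in B(x,i):\hat f_y\ge\hat f_x\}$ and $s_i:=|W_i|$. On $W_\ell$ we have $\hat f-f^0\ge\delta+|\bar\epsilon_G|$.

Fix $i<\ell$. An edge leaving $W_i$ either ends at a point with a smaller value of $\hat f$, and then has $q=1$, or ends in $W_{i+1}\setminus W_i$. There are at most $s_{i+1}-s_i$ edges of the second kind, since a point outside a box has at most one neighbour inside it. Hence (8) gives
$$
\sum_{W_i}(Y-\hat f)\ge\mu\big(|\partial W_i|-2(s_{i+1}-s_i)\big).
$$
On $\mathcal E_G$ we have $\sum_{W_i}(\epsilon-\bar\epsilon_G)\le\mu|\partial W_i|/2$. So the left-hand side is at most $\mu|\partial W_i|/2-\delta s_i$, and
$$
s_{i+1}-s_i\ge\frac{|\partial W_i|}4+\frac{\delta s_i}{2\mu}.\tag{12}
$$

Since $2i+1<N$, every axis-parallel line of $G$ that meets $W_i$ contains an edge of $\partial W_i$. By Loomis and Whitney [1949], the product of the sizes of the $d$ projections of $W_i$ on the coordinate hyperplanes is at least $s_i^{d-1}$. Therefore $|\partial W_i|\ge d\,s_i^{(d-1)/d}$.

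Put $\rho_i:=s_i^{1/d}\ge1$. From (12) and the concavity of $t\mapsto(1+dt/4)^{1/d}$ on $[0,1]$,
$$
\rho_{i+1}\ge\rho_i\Big(1+\frac d{4\rho_i}\Big)^{1/d}\ge\rho_i+(1+d/4)^{1/d}-1.
$$
Thus $s_i\ge c(2i+1)^d$ for all $i\le\ell$. The sum in (10) is at least $\delta s_\ell\ge c\delta|B(x,\ell)|$, which proves (10).

Inequality (12) also gives $s_{i+1}\ge(1+\delta/(2\mu))s_i$. So for $\ell\ge1$,
$$
\Big(1+\frac\delta{2\mu}\Big)^{\ell/2}\le\frac{s_\ell}{s_{\lfloor\ell/2\rfloor}}\le C.
$$
Since $C^{2/\ell}\le1+C^2/\ell$, this proves (11). □

## 6 Proof of Theorem 3.1

In this section constants may also depend on $K$. Let $f^*:=T_G(f^0)$ be the noiseless solution, and let $\delta:=\|f^*-f^0\|_2$.

### 6.1 The noiseless solution

**Lemma 6.1** *Under the conditions of Theorem 3.1 there is a constant $c_1\in(0,1/2]$ such that $\delta^2<c_1aM^d$ implies $f^*=f^0$ on $B(z,M)$.*

**Proof of Lemma 6.1.** Since $aM^2\ge1$, we have $\delta\le\sqrt{c_1}\,aM^{1+d/2}$. Lemma 5.1 applies with $\epsilon=0$ for every $\mu>0$. Use (10) with $\ell=\lfloor M/(2dK)\rfloor$ and the Cauchy–Schwarz inequality. For $x\in B(z,2M)$ and $c_1$ small enough, this gives
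$$
|f^*_x-f^0_x|\le aM/2+C\delta M^{-d/2}\le aM .
$$

On $B(z,2M)$ define
$$
\psi^\pm_x:=f^0_x\pm a(\|x-z\|_\infty-M)_+ .
$$
Both functions are non-decreasing in each coordinate. Moreover, $\psi^-_x\le f^*_x\le\psi^+_x$ when $\|x-z\|_\infty=2M$.

The set $W:=\{x\in B(z,2M):f^*_x>\psi^+_x\}$ is therefore contained in $B(z,2M-1)$. If $x\in W$ and $y=x-e_k\notin W$, then
$$
f^*_x>\psi^+_x\ge\psi^+_y\ge f^*_y,
$$
so $q_{xy}=1$. As many edges leave $W$ in direction $-e_k$ as in direction $e_k$, and the latter have $q\ge-1$. By (8), $\sum_W(f^0-f^*)\ge0$. But $f^*>f^0$ on $W$, so $W$ is empty.

The same argument with signs and directions reversed shows that $f^*\ge\psi^-$. On $B(z,M)$ both $\psi^+$ and $\psi^-$ equal $f^0$. □

### 6.2 A perturbation that the penalty does not see

Let $I:=B(z,M-1)$ if $\delta^2<c_1aM^d$, and $I:=\emptyset$ otherwise. Define
$$
\eta_x:=\tfrac a2\operatorname{sign}(\epsilon_x)1\{x\in I\}.
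$$
By Lemma 6.1, the increments of $f^*$ on edges that touch $I$ are at least $a$. They stay non-negative when $\eta$ is added, and their changes sum to zero along each line. Hence
$$
\|D(f^*+\eta)\|_1=\|Df^*\|_1 .
$$
Inequality (3) with $\epsilon=0$ reads
$$
\|f-f^0\|_2^2+2\mu\|Df\|_1-2\mu\|Df^*\|_1\ge\delta^2+\|f^*-f\|_2^2 .
$$
Taking $h=f^*+\eta-f$ in Definition 2.1, we obtain
$$
nU_\lambda(f)\ge X:=\delta^2+2(\epsilon-\eta)'(f^*-f)+\sum_{x\in I}\Big(a|\epsilon_x|-\frac{a^2}4\Big).
$$
Since $\sqrt{2/\pi}-1/4>1/2$, for either choice of $I$,
$$
\kappa:=\mathbb EX\ge\delta^2+a|I|/2\ge c_1aM^d .
$$
This is the bound in expectation.

If $\|f-f^0\|_2^2\ge\kappa$, the choice $h=0$ shows that $nU_\lambda(f)\ge\kappa$ surely. Otherwise $\|f^*-f\|_2\le2\sqrt\kappa$. The entries of $\epsilon-\eta$ are independent and centred, with variance at most one. So the standard deviation of $X$ is at most
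$$
2\|f^*-f\|_2+a\sqrt{|I|}\le6\sqrt\kappa .
$$
Chebyshev's inequality gives $\mathbb P(X<\kappa/2)\le144/\kappa$. □

## 7 Affine signals

Throughout this section we assume (7). We fix an affine function $g$ with increments $a_1,\dots,a_d\in[-a,a]$.

### 7.1 The problem on a torus

Let $Q\subset G$ be a cube of side $L$, identified with $(\mathbb Z/L\mathbb Z)^d$. Write $(\nabla h)_{y,k}:=h_{y+e_k}-h_y$, with addition modulo $L$, and let $\alpha_{y,k}:=a_k$. Using only the noise in $Q$, define
$$
\hat h:=\arg\min_{h\in\mathbb R^Q}\Big\{\|\epsilon-h\|_2^2+2\mu\|\alpha+\nabla h\|_1\Big\}.
$$
The KKT conditions are
$$
\epsilon-\hat h=\mu\nabla'q,\qquad\|q\|_\infty\le1,\qquad q'(\alpha+\nabla\hat h)=\|\alpha+\nabla\hat h\|_1.\tag{13}
$$

**Lemma 7.1** *For all $y\in Q$ and $\ell\in\{1,\dots,L\}$,*
$$
\mathbb E|\hat h_y|\le4da\ell+\ell^{-d/2}+C\mu/n .
$$

**Proof of Lemma 7.1.** The law of $\hat h$ is invariant under translations of the torus. By (13) the average of $\hat h$ is $\bar\epsilon_Q$. Hence $\mathbb E\hat h_y=0$ for all $y$.

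Let $A_y$ be the average of $\hat h$ over $y+\{0,\dots,\ell-1\}^d$. It is centred and is an $\ell^{-d/2}$-Lipschitz function of $\epsilon$. So $\mathbb E|A_y|\le\ell^{-d/2}$.

Next, (13) gives
$$
(\epsilon-\hat h)'\hat h=\mu\big(\|\alpha+\nabla\hat h\|_1-q'\alpha\big)\ge\mu\big(\|\nabla\hat h\|_1-2\|\alpha\|_1\big).
$$
Every edge of $Q$ is an edge of the torus. So on $\mathcal E_Q$,
$$
(\epsilon-\hat h)'\hat h=(\epsilon-\bar\epsilon_Q)'\hat h-\|\hat h-\bar\epsilon_Q\|_2^2\le\frac\mu2\|\nabla\hat h\|_1 .
$$
On this event we therefore have $\|\nabla\hat h\|_1\le4\|\alpha\|_1\le4daL^d$. Telescoping along the coordinate directions yields
$$
\sum_{y\in Q}|\hat h_y-A_y|\le\ell\|\nabla\hat h\|_1\le4da\ell L^d .
$$

Outside $\mathcal E_Q$ we use $|\hat h_y|\le|\epsilon_y|+2d\mu$ and (9). Together these estimates give the stated bound for $L^{-d}\sum_y\mathbb E|\hat h_y|$. All terms of this sum are equal. □

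### 7.2 Back to the grid

**Lemma 7.2** *If $B(y,L)$ is complete and $\ell\in\{1,\dots,L\}$, then*
$$
\mathbb E|\hat f_y-g_y|\le\max_{B(y,L)}|f^0-g|+4da\ell+\ell^{-d/2}+C\mu/L .
$$

**Proof of Lemma 7.2.** Let $\Delta:=\max_{B(y,L)}|f^0-g|$. Take any cube $Q$ of side $L$ that contains $y$, so that $Q\subset B(y,L)$. For $x\in Q$ let $\nu_x$ be the number of neighbours of $x$ in $\mathbb Z^d\setminus Q$. Then $\sum_Q\nu=2dL^{d-1}$. Define the extremal solutions
$$
f^\pm:=T_Q(g+\epsilon\pm\mu\nu).
$$

In (8) for $\hat f$, move the terms of the edges leaving $Q$ to the left-hand side. This shows that on $Q$ we have $\hat f=T_Q(Y+\mu b)$ for some $b$ with $|b|\le\nu$. In (13), do the same with the edges that wrap around the torus. On the other edges $\alpha+\nabla\hat h=D_Q(g+\hat h)$, so $g+\hat h=T_Q(g+\epsilon+\mu\tilde b)$ with $|\tilde b|\le\nu$. Lemma 4.1 now gives
$$
f^--\Delta\le\hat f\le f^++\Delta,\qquad f^-\le g+\hat h\le f^+ .
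$$
Consequently
$$
|\hat f_y-g_y|\le\Delta+|\hat h_y|+(f^+_y-f^-_y).\tag{14}
$$

Since $T_Q$ preserves sums, $\sum_Q(f^+-f^-)=4d\mu L^{d-1}$. Translating $Q$ changes $g$ only by a constant and does not change the law of the noise. So $\mathbb E(f^+_y-f^-_y)$ depends only on the position of $y$ within $Q$. As $Q$ varies, $y$ takes each of the $L^d$ positions once. For some $Q$ we therefore have
$$
\mathbb E(f^+_y-f^-_y)\le4d\mu/L .
$$
Take expectations in (14) for this cube and apply Lemma 7.1. □

## 8 Proof of Theorem 3.2 and the corollaries

**Proof of Theorem 3.2.** Put
$$
\Delta:=\max_{B(x,2L)}|f^0-g|,\qquad\Theta:=\Delta+\mu/L+a^{\frac d{d+2}} .
$$
Let $\ell:=\min\{L,\lceil a^{-2/(d+2)}\rceil\}$, with $\ell=L$ if $a=0$. Since $a\le1\le\mu$, we have $a\ell+\ell^{-d/2}\le3\Theta$.

Let $\Omega$ be the average of $|\hat f-f^0|$ over $B(x,\ell)$. For $y\in B(x,\ell)$ the box $B(y,L)$ is complete and lies in $B(x,2L)$. So Lemma 7.2 gives $\mathbb E\Omega\le C\Theta$. Moreover, $\Omega$ is an $\ell^{-d/2}$-Lipschitz function of $\epsilon$, and hence
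$$
\mathbb E\Omega^2\le(\mathbb E\Omega)^2+\ell^{-d}\le C\Theta^2 .
$$
On $\mathcal E_G$, inequality (10) gives
$$
|\hat f_x-f^0_x|\le2\Delta+da\ell+|\bar\epsilon_G|+C\Omega .
$$
Finally, $\mathbb E\bar\epsilon_G^2=1/n\le\Theta^2$, and (9) takes care of $\mathcal E_G^c$. □

### 8.1 Points near the boundary

Suppose that all increments of $f^0$ are at most $a$ in absolute value, where $\mu/N^2\le a\le1$. Put $L_0:=\sqrt{\mu/a}\in[1,N]$. Apply (11) with
$$
\ell=\min\{\lceil L_0\rceil,\lfloor(N-1)/2\rfloor\}\in[L_0/4,2L_0].
$$
Together with (9) this gives $\mathbb E|\hat f_x-f^0_x|^2\le C\mu a$ for every $x\in G$.

Let $t(x)$ be the largest integer $t$ for which $B(x,t)$ is complete. Each value is taken by at most a fraction $2d/N$ of the points. Therefore
$$
\frac1n\sum_{t(x)\le2L_0}\mathbb E|\hat f_x-f^0_x|^2+\frac1n\sum_{t(x)>2L_0}\frac{\mu^2}{t(x)^2}
\le\frac CN\Big(L_0\mu a+\frac{\mu^2}{L_0}\Big)\le\frac{C\mu^{3/2}a^{1/2}}N.\tag{15}
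$$

### 8.2 Finalizing the proofs

**Proof of Corollary 3.1.** Take $a=1/N$ and $L_1:=N(\mu/N)^{1/(\beta+1)}\ge1$. At a point with $t(x)>2L_0$, apply Theorem 3.2 with $L=\min\{\lfloor t(x)/2\rfloor,\lceil L_1\rceil\}$ and with $g$ the first order Taylor polynomial at $x$. The approximation error is at most $C(L/N)^\beta$, so
$$
\mathbb E|\hat f_x-f^0_x|^2\le C\Big(\frac{\mu^2}{t(x)^2}+\Big(\frac\mu N\Big)^{\frac{2\beta}{\beta+1}}+N^{-\frac{2d}{d+2}}\Big).
$$
The right-hand side of (15) is $C(\mu/N)^{3/2}$, and $3/2>2\beta/(\beta+1)$. This proves the upper bound.

For the lower bound let
$$
j:=\lceil(N/\mu)^{1/(\beta+1)}\rceil\le N-1,\qquad\tau:=\frac{j^{-\beta}}{2\pi^2},\qquad F(s):=\tau\cos\Big(\pi j\Big(s_1-\frac1{2N}\Big)\Big).
$$
Then $F\in\mathcal H_\beta$, because $\min\{2,t\}\le2t^{\beta-1}$ for $t\ge0$. Along a line in direction $e_1$, the sum of the first $i$ entries of $f^0$ is
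$$
\frac{\tau\sin(\pi ji/N)}{2\sin(\pi j/(2N))}.
$$
This vanishes for $i=N$ and is at most $\tau N/(2j)\le\mu/2$ in absolute value. So $f^0=D'\zeta^0$ with $\|\zeta^0\|_\infty\le\mu/2$.

On $\mathcal E_G$ the constant vector $\bar\epsilon_G$ therefore satisfies (8), and hence equals $\hat f$. Since $f^0$ has mean zero, on this event
$$
\|\hat f-f^0\|_2^2/n\ge\|f^0\|_2^2/n=\tau^2/2\ge c(\mu/N)^{2\beta/(\beta+1)} .
$$
Lemma 4.2 completes the proof. □

**Proof of Corollary 3.2.** At points with $t(x)>2L_0$ apply Theorem 3.2 with $g=f^0$ and $L=\lfloor t(x)/2\rfloor$. Then use (15). □

**Proof of Corollary 3.3.** Reflecting an axis is a symmetry of $G$. By continuity we may thus assume that all partial derivatives of $F$ lie in $[\theta,1]$ on a fixed subcube of $[0,1]^d$, for some $\theta>0$. For large $N$, Theorem 3.1 applies with $a=\theta/N$, $K=1/\theta$ and $M$ of order $N$. It shows that for each $\lambda$ and $f$,
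$$
\mathbb P\big(U_\lambda(f)\ge c_F/N\big)>1/2 .
$$
This event meets the event (4). By Lemma 2.1 the non-random quantity (6) is then at least $c_F/N$. The risk bound follows from Corollary 3.1. □

## 9 The gap is at most a square

We return to an arbitrary analysis operator. The best bound in expectation that the basic inequality gives in the way of Section 2 is
$$
U^*_\lambda:=\inf_{f\in\mathbb R^n}\mathbb EU_\lambda(f).
$$

**Theorem 9.1** *For all $D$, $f^0$ and $\lambda>0$,*
$$
R_\lambda\le U^*_\lambda\le2R_\lambda+2\sqrt{R_\lambda}.
$$
*For each $d\ge3$ there are linear signals on the $d$-dimensional grid, and tuning parameters, such that $R_\lambda\to0$ as $N\to\infty$ and*
$$
\inf_{\lambda'>0}U^*_{\lambda'}\ge c\,R_\lambda^{\frac12+\frac1d}.
$$
*Hence no exponent larger than $1/2$ is possible in the general upper bound.*

**Proof of Theorem 9.1.** The first inequality follows from (3).

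For the second, take $f:=\mathbb E\hat f$ and write $e:=\hat f-f^0$. By (2), for all $h$,
$$
\mu\|D(f+h)\|_1\ge\mu\|D\hat f\|_1+(\epsilon-e)'(f+h-\hat f).
$$
Since $2e'h-\|h\|_2^2\le\|e\|_2^2$, the maximum in Definition 2.1 is at most
$$
\|e\|_2^2+2\epsilon'(\hat f-f)+2e'(f-\hat f)+2\mu\big(\|Df\|_1-\|D\hat f\|_1\big).
$$
The first term has mean $nR_\lambda$. The second has mean at most $2n\sqrt{R_\lambda}$ by the Cauchy–Schwarz inequality. The third has mean $-2\mathbb E\|\hat f-f\|_2^2\le0$. The fourth has non-positive mean by Jensen's inequality. Adding $\|f-f^0\|_2^2\le nR_\lambda$ gives the upper bound.

For the last claim take $f^0_x=a(x_1+\dots+x_d)$ with $a=N^{-1/2}$, and $\mu=C_0\sqrt{\log n}$. For large $N$ we have $\mu^{3/2}a^{1/2}/N\le a^2$, so Corollary 3.2 gives $R_\lambda\le Ca^{2d/(d+2)}$. Theorem 3.1 with $K=1$ and $M=\lfloor(N-1)/6\rfloor$ gives $U^*_{\lambda'}\ge ca$ for all $\lambda'>0$. □

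## 10 Conclusion

On grids of dimension at least three, the oracle inequality for the analysis problem misses the rate for the smooth signals of Corollary 3.3 by a power of $n$. The loss occurs when the estimator is compared with a non-random oracle, before any projection or compatibility argument is made. The estimator fits the noise at a tiny amplitude, and the basic bound counts the resulting gain as error. By Theorem 9.1 the best such bound can lose a square root in the rate, up to an arbitrarily small change in the exponent, and never more.

Two questions remain open. For $d=3$ and $3/2<\beta\le2$ the bounds in Corollary 3.1 do not match at $\mu\asymp\sqrt{\log n}$, and we do not know whether the term $a^{d/(d+2)}$ in Theorem 3.2 is optimal. Also, while the barrier holds for every $\lambda$, the risk bounds of Section 3 assume (7), so we have not determined the worst-case risk for smaller tuning parameters.

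## References

M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130(3):489–528, 1990.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Chambolle, V. Duval, G. Peyré, and C. Poon. Geometric properties of solutions to the total variation denoising problem. *Inverse Problems*, 33(1):015002, 2017.

Sourav Chatterjee. A new perspective on least squares under convex constraint. *The Annals of Statistics*, 42(6):2340–2381, 2014.

Sabyasachi Chatterjee. Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula, 2024. arXiv:2410.03041.

Sabyasachi Chatterjee and S. Goswami. New risk bounds for 2D total variation denoising. *IEEE Transactions on Information Theory*, 67(6):4060–4091, 2021.

A. S. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 23(1):552–581, 2017.

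Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth. Isotonic regression in general dimensions. *The Annals of Statistics*, 47(5):2440–2471, 2019.

Q. Han and C.-H. Zhang. Limit distribution theory for block estimators in multiple isotonic regression. *The Annals of Statistics*, 48(6):3251–3282, 2020.

J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. In *Conference on Learning Theory*, 2016.

L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 55:961–962, 1949.

S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16(4):965–1029, 2016.

L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. In *Advances in Neural Information Processing Systems*, 2016.

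S. van de Geer and F. Ortelli. Prediction bounds for (higher order) total variation regularized least squares, 2019. Early version of arXiv:1904.10871, whose numbering we follow. In the later version, by Ortelli and van de Geer, the general oracle inequality is Theorem 2.2.

T. Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising, 2026. arXiv:2611.40270.
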